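\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{example}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{thm}[prop]{Theorem}
\newenvironment{remark}{\par\medskip\noindent{\it Remark:~}}{\par\medskip}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\EKL}{\operatorname{EKL}}
\newcommand{\E}{\mathbb E}

\title{Optimal repair of inconsistent inference by permissible priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strongly inconsistent prior is not permissible, but this says neither what
should replace it nor what is lost by keeping it. We answer both questions when
reported distributions are compared by their expected logarithmic score. Let $q$
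be a data-dependent density for the parameter of a dominated model, and let
$\kappa$ be the infimum, over proper priors, of the expected Kullback--Leibler
(EKL) divergence between the posterior and $q$. We assume that $q$ has finite
regret: at almost every parameter value, its score is not infinitely worse than
that of the posterior of a positive proper prior.

Our main result is that there is a KL-permissible prior, possibly improper, whose
posterior beats $q$ by at least $\kappa$ at almost every parameter value. No
inference gains a larger constant, and the new posterior cannot itself be improved.
For countable parameter spaces, and for exponential families on open sets when the
expected score of $q$ is finite and continuous, the gain holds everywhere and the
prior is permissible along compact truncations. In the Flatland paradox the optimal
gain is $\frac12\log3$.

For any nonnegative lower semicontinuous loss on a compact metric action space, and
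any rule with bounded risk in a dominated model, we show that a proper Bayes rule
achieves the optimal uniform gain up to $\varepsilon$. The parameter set is
arbitrary. An example with a nuisance parameter shows that $\varepsilon$ cannot be
removed.
\end{abstract}

\section{Introduction}

Objective Bayesian methods often produce priors of infinite mass. Their formal
posteriors can disagree with sampling probabilities in a way that the posterior of
a proper prior cannot. In the Flatland example of \citet{stone1976}, one event has
sampling probability at most $1/4$ whatever the parameter, and posterior probability
at least $3/4$ whatever the data. Such \emph{strong inconsistency} also affects
standard priors of multivariate analysis \citep{es1993}.

To screen out these priors, \citet{bbs2009} call a prior \emph{permissible} when the
posteriors of its restrictions to some increasing sequence of compact sets approach
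its formal posterior in expected Kullback--Leibler (EKL) divergence. \citet{ds2026}
extended the definition to all sequences of proper priors that increase, after
rescaling, to the given prior. They proved that strong inconsistency keeps the EKL
divergence away from zero, so that a prior which is \emph{KL-permissible} in this
sense is never strongly inconsistent.

Permissibility is thus a test that a prior may fail, and two questions remain. The
first is whether insisting on it has a frequentist cost. There could be a
non-permissible prior, or a fiducial or other non-Bayesian distribution, whose
performance no permissible prior can match. Indeed, \citet{wallstrom2007} argued from
invariant models that integrated limits of proper posteriors are available only in a
narrow range of problems. The second is what the size of the EKL divergence means to
a statistician who holds none of the approximating priors.

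Our main result, Theorem~\ref{thm.main}, answers both. We judge a reported density
$q(\theta\mid x)$ by its expected logarithmic score, which is essentially the only
smooth proper score depending on $q$ through its value at the true parameter
\citep{bernardo1979}. Let $\kappa(q)$ be the infimum of the EKL divergence from
proper posteriors to $q$. In any dominated model, if $q$ has finite regret, we
construct a KL-permissible prior $\pi^*$ such that
\[
\E_\theta\log\frac{\pi^*(\theta\mid X)}{q(\theta\mid X)}\ \ge\ \kappa(q)
\qquad\text{for almost every }\theta .
\]
No inference achieves a larger constant, and the posterior of $\pi^*$ is admissible.
Hence permissibility costs nothing under this score, and $\kappa(q)$ is exactly the
loss that can be avoided at all parameter values at once. For countable parameter
spaces, and for exponential families under a continuity assumption, the inequality
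holds for every $\theta$ and EKL convergence holds along compact sets
(Theorem~\ref{thm.regular}). For countable parameter spaces with a uniformly
integrable score, $\kappa(q)$ is also the exact exponential rate of strong
inconsistency under replication (Corollary~\ref{cor.rate}).

Theorem~\ref{thm.general} treats other losses. With a compact metric action space
and a nonnegative lower semicontinuous loss, the best uniform improvement on a rule
of bounded risk is achieved up to $\varepsilon$ by a \emph{proper} Bayes rule. The
parameter set needs no compactness, and indeed no topology. Exact attainment may fail
in this setting, even with improper priors.

The closest earlier results are complete class theorems. Under general conditions,
admissible rules are limits of Bayes rules \citep{wald1950,lecam1955,stein1955}. These
limits have been identified as generalized Bayes rules for estimation in normal and
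exponential families \citep{sacks1963,brown1971,bs1978} and for normal prediction
\citep{bgx2008}. Other general results use finitely additive priors
\citep{hs1978,hs1989} or nonstandard ones \citep{dr2021}. \citet{eaton1992} evaluates
improper priors through the admissibility of their posteriors, and
\citet{hartigan2010} constructs priors matching a given second-order asymptotic risk.
For prediction on a finite sample space, dominating rules are obtained by minimizing
a Bayes regret over priors in \citet{komaki2011} and in
\citet[Proposition~7.1]{alpha2026}; the latter identifies the minimum as a uniform
gain. In our problem the minimum typically does not exist, because minimizing
sequences escape to infinity. We have to recover from them an improper prior that
keeps the whole gain and is itself permissible.

Several ingredients are classical. The proper priors of
Proposition~\ref{prop.proper} solve the restricted Bayes problem of \citet{hl1952}.
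We build them by a variant of the iteration of \citet{blahut1972}, whose basic step
also appears in the reference prior formula of \citet{bbs2009}. The passage to the
limit adapts the Cauchy argument for information projections
\citep{csiszar1975,topsoe1979}, and admissibility follows by the method of
\citet{blyth1951}. The selection argument in Theorem~\ref{thm.general} is a monotone
form of the one behind the Bishop--Phelps theorem and the variational principle of
\citet{ekeland1974}. For bounded losses that theorem is close to the density of
weak$^*$ support points \citep{phelps1964}.

Section~\ref{sec.setting} defines gains and the EKL gap. Section~\ref{sec.repair}
proves the main result, and Section~\ref{sec.general} deals with other losses.
Section~\ref{sec.examples} treats the Flatland paradox and the Jeffreys prior for a
covariance matrix. The remaining proofs are in the Appendix.

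\section{Inferences, gains and the EKL gap}\label{sec.setting}

Let $(\Theta,\lambda)$ and $(\mathcal X,\mu)$ be $\sigma$-finite measure spaces, and
let $p(x\mid\theta)$ be a jointly measurable family of probability densities with
respect to $\mu$. We delete the points $x$ at which $p(x\mid\cdot)$ vanishes
$\lambda$-almost everywhere. By Fubini's theorem they form a $P_\theta$-null set for
almost every $\theta$. Unless stated otherwise, relations between functions hold
almost everywhere.

\subsection{Priors and permissibility}

A \emph{prior} is a nonzero density $\pi:\Theta\to[0,\infty)$ whose marginal
$m_\pi(x)=\int p(x\mid\theta)\pi(\theta)\,d\lambda$ is finite almost everywhere. Its
posterior is $\pi(\theta\mid x)=p(x\mid\theta)\pi(\theta)/m_\pi(x)$ where
$0<m_\pi(x)<\infty$, and a fixed density elsewhere. The prior is \emph{positive} if
$\pi>0$, and \emph{finite} if $|\pi|=\int\pi\,d\lambda<\infty$. A finite prior is a
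proper prior that has not been normalized. An \emph{inference} is any jointly
measurable family $q(\theta\mid x)$ of probability densities on $\Theta$. Wherever an
inference is expected, a prior stands for its posterior.

For a finite prior $\nu$ and an inference $q$, put
\[
D(\nu,q)=\int \KL\big(\nu(\cdot\mid x)\,\|\,q(\cdot\mid x)\big)\,m_\nu(x)\,d\mu,
\qquad \EKL(\nu,q)=\frac{D(\nu,q)}{|\nu|}.
\]
The \emph{EKL gap} of $q$ is
\[
\kappa(q)=\inf\{\EKL(\nu,q):\ \nu\text{ a finite prior}\}\in[0,\infty].
\]
Following \citet{ds2026}, proper priors $\pi_n$ converge \emph{$mq$-vaguely} to $\pi$
if $a_n\pi_n\uparrow\pi$ for some constants $a_n>0$. The prior $\pi$ is
\emph{KL-permissible} if $\EKL(\pi_n,\pi)\to0$ along some such sequence.

\begin{remark}
Those authors work with Radon measures. If $\Theta$ is a topological space on which
$\lambda$ has full support and each $p(x\mid\cdot)$ is lower semicontinuous, our
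priors are automatically finite on compact sets. Indeed, given $\theta_0$, choose $x$
with $p(x\mid\theta_0)>0$ and $m_\pi(x)<\infty$. Then $p(x\mid\cdot)$ is bounded away
from zero on a neighbourhood of $\theta_0$, which must have finite mass.
\end{remark}

\subsection{The frequentist gain}

The \emph{gain} of $q'$ over $q$ is the function
\[
G(q',q)(\theta)=\E_\theta\log\frac{q'(\theta\mid X)}{q(\theta\mid X)}\in(-\infty,\infty].
\]
It is defined when $q'(\theta\mid X)>0$ almost surely and the logarithm has an
integrable negative part, with $\log(c/0)=\infty$ for $c>0$. An inequality
$G(q',q)\ge k$ includes the assertion that the gain is defined. The gain does not
depend on the parametrization. We call $q$ \emph{admissible} if $G(q',q)\ge0$ implies
$q'=q$.

\begin{lemma}\label{lem.chain}
Let $\nu$ be a finite prior. Then $G(\nu,q)$ is defined on $\{\nu>0\}$, its negative
part is $\nu$-integrable, and
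\begin{equation}\label{eq.avg}
D(\nu,q)=\int G(\nu,q)\,\nu\,d\lambda .
\end{equation}
If $G(q',q)$ is defined on $\{\nu>0\}$ and has a $\nu$-integrable negative part, then
\begin{equation}\label{eq.chain}
D(\nu,q)=D(\nu,q')+\int G(q',q)\,\nu\,d\lambda .
\end{equation}
In particular, $G(q',q)\ge k$ for a constant $k$ implies $k\le\kappa(q)$.
\end{lemma}

\begin{proof}
Let $J_\nu$ be the measure with density $\nu(\theta)p(x\mid\theta)$. The
$J_\nu$-integral of $q(\theta\mid x)/\nu(\theta\mid x)$ is at most $|\nu|$. Hence
$\log\{\nu(\theta\mid x)/q(\theta\mid x)\}$ has a $J_\nu$-integrable negative part, and
Fubini's theorem gives \eqref{eq.avg}. Integrating $G(\nu,q)=G(\nu,q')+G(q',q)$ gives
\eqref{eq.chain}. The last assertion follows because $D(\nu,q')\ge0$.
\end{proof}

We say that $q$ has \emph{finite regret} if $G(\nu_0,q)<\infty$ almost everywhere for
some positive finite prior $\nu_0$. No uniformity in $\theta$ is required. For a
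countable $\Theta$ with counting measure, it suffices that
$\E_\theta\log q(\theta\mid X)>-\infty$ for each $\theta$.

\begin{lemma}\label{lem.regret}
Let $\nu_0$ be a positive finite prior and $r=G(\nu_0,q)$. If a prior $\nu$ satisfies
$\nu\le C\nu_0$ for a constant $C$, and $\int|r|\,\nu\,d\lambda<\infty$, then
$D(\nu,q)<\infty$. Consequently, $q$ has finite regret if and only if
$D(\nu,q)<\infty$ for some positive finite prior $\nu$.
\end{lemma}

\begin{proof}
We have
$D(\nu,\nu_0)\le|\nu|\log C+\int m_\nu\log(m_{\nu_0}/m_\nu)\,d\mu\le|\nu|\log C+|\nu_0|$,
and \eqref{eq.chain} with $q'=\nu_0$ gives the first claim. If $r<\infty$, apply it to
$\nu=\nu_0/(1+|r|)$. The converse follows from \eqref{eq.avg}.
\end{proof}

\subsection{Strong inconsistency}

For $A\subset\Theta\times\mathcal X$, let $A^\theta$ and $A_x$ be the sections at
$\theta$ and at $x$. Suppose that $q$ is strongly inconsistent, in the form
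\begin{equation}\label{eq.si}
\sup_\theta P_\theta(A^\theta)\le\alpha<\beta\le\inf_x q(A_x\mid x).
\end{equation}
If $|\nu|=1$, then $\EKL(\nu,q)$ is the divergence between the joint laws
$\nu(\theta)p(x\mid\theta)$ and $m_\nu(x)q(\theta\mid x)$. These give $A$ probability
at most $\alpha$ and at least $\beta$ respectively. The data processing inequality
yields
\begin{equation}\label{eq.binary}
\kappa(q)\ge d(\alpha\|\beta):=\alpha\log\frac\alpha\beta+(1-\alpha)\log\frac{1-\alpha}{1-\beta}>0 .
\end{equation}
This is a variant of the lower bound of \citet{ds2026}, who show that the gap is also
positive when the indicator of $A$ is replaced by a bounded function.

\section{Optimal repair by a permissible prior}\label{sec.repair}

\subsection{The main result}

\begin{thm}\label{thm.main}
Let $q$ be an inference with finite regret. Then $\kappa(q)<\infty$, and there is a
positive prior $\pi^*$, possibly improper, with the following properties.
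\begin{enumerate}
\item[(i)] $G(\pi^*,q)\ge\kappa(q)$ almost everywhere, and no inference satisfies this
with a larger constant.
\item[(ii)] $\pi^*$ is KL-permissible, hence not strongly inconsistent. More precisely,
there are positive proper priors $\pi_n$ and constants $a_n$ such that
\[
a_n\pi_n\uparrow\pi^*,\qquad a_n\EKL(\pi_n,\pi^*)\to0,\qquad
G(\pi_n,q)\ge\kappa(q)-1/n\ \text{ a.e.}
\]
\item[(iii)] The posterior of $\pi^*$ is admissible.
\item[(iv)] $\EKL(\nu,q)\ge\kappa(q)+\EKL(\nu,\pi^*)$ for every finite prior $\nu$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem.regret}, choose a positive finite $\nu_0$ with $D(\nu_0,q)<\infty$.
In particular $\kappa(q)<\infty$. Proposition~\ref{prop.limit} below gives $\pi^*$
satisfying (iii) and $G(\pi^*,q)\ge\kappa(q)$. Lemma~\ref{lem.chain} gives (iv) and the
rest of (i). By (iv), $D(\nu_0,\pi^*)<\infty$, so Proposition~\ref{prop.monotone}
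applies to $\pi^*$. With its priors $\xi_n$, put $a_n=|\xi_n|$ and $\pi_n=\xi_n/a_n$.
Then (ii) follows, since $a_n\ge a_1>0$ and
$G(\pi_n,q)=G(\pi_n,\pi^*)+G(\pi^*,q)$.
\end{proof}

By \eqref{eq.binary}, an inference with finite regret that satisfies \eqref{eq.si} is
beaten by a permissible prior by at least $d(\alpha\|\beta)$. Part (iv) describes the
best proper approximations of such an inference. If $\EKL(\nu_n,q)\to\kappa(q)$, then
$\EKL(\nu_n,\pi^*)\to0$. Thus all optimal attempts to approximate $q$ end up
approximating the same permissible posterior.

\subsection{Proper priors with a uniform gain}

The first step needs no assumption on $q$. In particular, every strongly inconsistent
inference is uniformly beaten by the posterior of a proper prior, whether or not its
regret is finite.

\begin{prop}\label{prop.proper}
Let $q$ be any inference, $\nu_0$ a positive finite prior, and $k<\kappa(q)$ a real
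number. There is a finite prior $\nu=\nu[\nu_0,k]\ge\nu_0$ such that
\[
G(\nu,q)\ge k,\qquad G(\nu,q)=k\ \text{ on }\{\nu>\nu_0\},\qquad
|\nu-\nu_0|\le\frac{|\nu_0|}{\kappa(q)-k}.
\]
If $G(\nu_0,q)<\infty$, then $\nu\le\pi$ for every prior $\pi\ge\nu_0$, finite or not,
with $G(\pi,q)\ge k$.
\end{prop}

\begin{proof}
Put $r=G(\nu_0,q)$. For a measurable $f\ge1$ define
\[
Qf(x)=\int f(\theta)\,\nu_0(\theta\mid x)\,d\lambda,\qquad Tf(\theta)=\E_\theta\log Qf(X).
\]
The map $T$ is increasing, and continuous along increasing sequences. Moreover
$Tf\ge0$ and $\int Tf\,\nu_0\,d\lambda\le\int Qf\,m_{\nu_0}\,d\mu=|f\nu_0|$. Wherever
$Tf<\infty$, Bayes' formula gives
\begin{equation}\label{eq.T}
G(f\nu_0,q)=\log f-Tf+r .
\end{equation}
Let $f_0=1$ and
\[
f_j=\min\big\{j+1,\ \max\{1,\exp(k-r+Tf_{j-1})\}\big\},\qquad j\ge1 .
\]
By induction, these bounded functions increase with $j$. On $\{f_j>1\}$ we have
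$\log f_j\le k-r+Tf_{j-1}\le k-r+Tf_j$, that is, $G(f_j\nu_0,q)\le k$.

To bound the mass, we test the definition of $\kappa(q)$ on the added part
$h=(f_j-1)\nu_0$, assuming it is nonzero. Since $h\le f_j\nu_0$ and
$m_{f_j\nu_0}=m_h+m_{\nu_0}$,
\[
D(h,f_j\nu_0)\le\int_{\{m_h>0\}} m_h\log\Big(1+\frac{m_{\nu_0}}{m_h}\Big)d\mu\le|\nu_0| .
\]
The negative part of $G(f_j\nu_0,q)$ is $h$-integrable by Lemma~\ref{lem.chain}, and $h$
vanishes outside $\{f_j>1\}$. Hence \eqref{eq.chain} gives
\[
\kappa(q)|h|\le D(h,q)=D(h,f_j\nu_0)+\int G(f_j\nu_0,q)\,h\,d\lambda\le|\nu_0|+k|h| .
\]
Therefore $f=\lim f_j$ defines a finite prior $\nu=f\nu_0$ with the stated bound on its
mass. It follows that $Tf<\infty$ and $f=\max\{1,\exp(k-r+Tf)\}$. By \eqref{eq.T}, this
gives both assertions about $G(\nu,q)$.

Finally, let $r<\infty$ and $\pi=g\nu_0$, with $g\ge1$ and $G(\pi,q)\ge k$. In the
identity
\[
\log Qg(X)=\log g(\theta)+\log\frac{\nu_0(\theta\mid X)}{q(\theta\mid X)}
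-\log\frac{\pi(\theta\mid X)}{q(\theta\mid X)},
\]
the right side has a $P_\theta$-integrable positive part. Thus $Tg<\infty$, and
\eqref{eq.T} gives $g\ge\exp(k-r+Tg)$. By induction $f_j\le g$ for all $j$.
\end{proof}

\subsection{Passage to the optimal constant}

As $k\uparrow\kappa(q)$, the mass of $\nu[\nu_0,k]$ may diverge. The posteriors
nevertheless converge, and they lose no mass. We identify their limit with the
following lemma, which is a form of the closure property of product densities studied
by \citet{rt1993}. It is proved in Appendix~\ref{app.closed}.

\begin{lemma}\label{lem.closed}
Suppose that the posteriors of positive priors $\nu_n$ converge
$\lambda\otimes\mu$-almost everywhere to an inference $q^*$, and that $q^*>0$ almost
everywhere on $\{p>0\}$. Then $q^*$ is the posterior of a positive prior $\pi^*$. If
$p>0$ everywhere, one can take $\pi^*=\lim\nu_n/\nu_n(\theta_1)$ for a suitable
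$\theta_1$.
\end{lemma}

\begin{prop}\label{prop.limit}
Let $\nu_0$ be a positive finite prior with $D(\nu_0,q)<\infty$. Let $k_n<\kappa(q)$
increase to $\kappa(q)$, and put $\nu_n=\nu[\nu_0,k_n]$ for $n\ge1$. There is a positive
prior $\pi^*$ with an admissible posterior such that $G(\pi^*,q)\ge\kappa(q)$ and
$D(\nu_n,\pi^*)\to0$.
\end{prop}

\begin{proof}
The function $r=G(\nu_0,q)$ is $\nu_0$-integrable by \eqref{eq.avg}. By \eqref{eq.T},
$V_n=\int G(\nu_n,q)\,\nu_0\,d\lambda$ is finite.

\emph{Step 1: a comparison inequality.} Since $G(\nu_n,q)=k_n$ on $\{\nu_n>\nu_0\}$,
formula \eqref{eq.avg} reads $D(\nu_n,q)=V_n+k_n|\nu_n-\nu_0|$. If $G(q',q)\ge k_n$, then
\eqref{eq.chain} gives
\[
D(\nu_n,q)\ge D(\nu_n,q')+\int G(q',q)\,\nu_0\,d\lambda+k_n|\nu_n-\nu_0| .
\]
The terms involving the added mass cancel, and we obtain
\begin{equation}\label{eq.pyth}
D(\nu_n,q')+\int G(q',q)\,\nu_0\,d\lambda\le V_n\qquad\text{whenever }G(q',q)\ge k_n .
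\end{equation}

\emph{Step 2: convergence of the posteriors.} For $l>n$, inequality \eqref{eq.pyth} gives
$D(\nu_n,\nu_l)\le V_n-V_l$. Hence $V_n$ decreases, and its limit $V$ is finite because
$V_n\ge k_1|\nu_0|$. Since $m_{\nu_n}\ge m_{\nu_0}$, the Pinsker and Cauchy--Schwarz
inequalities give, for every inference $q'$,
\begin{equation}\label{eq.pinsker}
\iint|\nu_n(\theta\mid x)-q'(\theta\mid x)|\,m_{\nu_0}(x)\,d\lambda\,d\mu
\le\sqrt{2|\nu_0|\,D(\nu_n,q')} .
\end{equation}
The posteriors therefore form a Cauchy sequence in this $L^1$ space, and their limit
$q^*$ is an inference. Fix a subsequence along which they converge almost everywhere.

\emph{Step 3: the gain of the limit.} On $\{p>0\}$ put
$w_n=\log\{\nu_n(\theta\mid x)/\nu_0(\theta\mid x)\}$, and define $w^*$ in the same way
from $q^*$. Write $J=J_{\nu_0}$. Each $w_n$ is $J$-integrable, being of the form
$\log f(\theta)-\log Qf(x)$ with $f\ge1$ and $|f\nu_0|<\infty$. As
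$\int e^{w_n}dJ=|\nu_0|$, the positive parts of the $w_n$ are uniformly integrable.
Applying Fatou's lemma to the negative parts along the subsequence, we get for every
measurable $B\subset\Theta$
\[
\int_{B\times\mathcal X}w^*dJ\ \ge\ \limsup_n\int_B\{G(\nu_n,q)-r\}\,\nu_0\,d\lambda
\ \ge\ \int_B\{\kappa(q)-r\}\,\nu_0\,d\lambda .
\]
Thus $w^*$ is $J$-integrable, and $G(q^*,q)=\E_\theta w^*+r\ge\kappa(q)$. Taking
$B=\Theta$ in the first inequality gives $\int G(q^*,q)\,\nu_0\,d\lambda\ge V$. Now
\eqref{eq.pyth} with $q'=q^*$ shows, for the whole sequence, that
\begin{equation}\label{eq.V}
\int G(q^*,q)\,\nu_0\,d\lambda=V,\qquad D(\nu_n,q^*)\le V_n-V\to0 .
\end{equation}

\emph{Step 4: conclusion.} Since $w^*$ is integrable, $q^*>0$ on $\{p>0\}$. By
Lemma~\ref{lem.closed}, $q^*$ is the posterior of a positive prior $\pi^*$. If
$G(q',q^*)\ge0$, then $D(\nu_n,q')\le D(\nu_n,q^*)\to0$ by \eqref{eq.chain}. Hence
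$q'=q^*$ by \eqref{eq.pinsker}.
\end{proof}

\subsection{Permissibility of the limit}

Proposition~\ref{prop.limit} does not provide a sequence increasing to $\pi^*$. We obtain
one by running the construction again, with the posterior of $\pi^*$ in place of $q$.

\begin{prop}\label{prop.monotone}
Let $\pi$ be a positive prior with an admissible posterior, and let $\nu_0$ be a positive
finite prior with $D(\nu_0,\pi)<\infty$. There are finite priors $\xi_j\uparrow\pi$ such
that
\[
\xi_j\ge\min(j\nu_0,\pi),\qquad D(\xi_j,\pi)\le1/j,\qquad G(\xi_j,\pi)\ge-1/j .
\]
\end{prop}

\begin{proof}
Let $q$ be the posterior of $\pi$, and put $\rho_j=\min(j\nu_0,\pi)$. By
Lemma~\ref{lem.regret}, $D(\rho_j,q)<\infty$. Apply Proposition~\ref{prop.limit} with
$\rho_j$ in place of $\nu_0$. The posterior obtained gains at least $\kappa(q)\ge0$ over
$q$, so it equals $q$ by admissibility. Hence $\kappa(q)=0$, and
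$D(\nu[\rho_j,k],\pi)\to0$ as $k\uparrow0$.

Choose an increasing sequence $k_j\in[-1/j,0)$ such that $\xi_j=\nu[\rho_j,k_j]$ satisfies
$D(\xi_j,\pi)\le1/j$. Both $\pi$ and $\xi_{j+1}$ are at least $\rho_j$, and both gain at
least $k_j$ over $q$. The minimality in Proposition~\ref{prop.proper} gives
$\xi_j\le\pi$ and $\xi_j\le\xi_{j+1}$. Since $\rho_j\uparrow\pi$, we have
$\xi_j\uparrow\pi$.
\end{proof}

\begin{example}
Improper priors cannot be avoided in Theorem~\ref{thm.main}. Let
$X\sim\mathcal N(\theta,1)$ and $q(\cdot\mid x)=\mathcal N(x,1)$. The increasing priors
$\nu_n=e^{-\theta^2/2n}$ satisfy $D(\nu_n,q)=\frac12|\nu_n|\log(1+1/n)=O(n^{-1/2})$. As in
Step~4 above, $q$ is admissible. Hence $\pi^*$ must be flat.
\end{example}

\subsection{Compact truncations and replication}

The original definition of \citet{bbs2009} asks for a positive continuous prior and for
approximation by restrictions to compact sets. Both can be obtained in two standard
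settings. The proof is in Appendices~\ref{app.cont} and~\ref{app.trunc}.

\begin{thm}\label{thm.regular}
Assume one of the following.
\begin{enumerate}
\item[(a)] $\Theta$ is countable and discrete, $\lambda$ is counting measure, and $q$ has
finite regret.
\item[(b)] $\Theta$ is an open subset of a Euclidean space, $\lambda$ is Lebesgue measure,
$p(x\mid\theta)=\exp\{\theta\cdot t(x)-\Lambda(\theta)\}$, and
$s(\theta)=\E_\theta\log q(\theta\mid X)$ is finite and continuous.
\end{enumerate}
Then Theorem~\ref{thm.main} applies, and $\pi^*$ can be chosen continuous and everywhere
positive, with $G(\pi^*,q)(\theta)\ge\kappa(q)$ for every $\theta$. Moreover, there are
compact sets $K_n\uparrow\Theta$ such that $\EKL(\mathbf 1_{K_n}\pi^*,\pi^*)\to0$.
\end{thm}

The repaired posterior also yields the most inconsistent events when $q$ is used
repeatedly. Consider $N$ independent copies of the model, each with its own parameter,
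and the product inference $q^{\otimes N}$. Fix $\varepsilon\in(0,1)$ and put
\[
b_N=\inf\Big\{\sup_{x\in\mathcal X^N}q^{\otimes N}(A_x\mid x):\
P_\theta(A^\theta)\ge1-\varepsilon\text{ for all }\theta\in\Theta^N\Big\}.
\]

\begin{cor}\label{cor.rate}
Let $\Theta$ be countable with counting measure. Suppose that the laws of
$-\log q(\theta\mid X)$ under $P_\theta$, $\theta\in\Theta$, are uniformly integrable. Then
$-N^{-1}\log b_N\to\kappa(q)$.
\end{cor}

\begin{proof}
The assumption implies finite regret. Fix $\eta\in(0,1)$, and put
$q'=(1-\eta)\pi^*(\cdot\mid\cdot)+\eta q$ and $W=\min\{\log(q'/q),M\}$, with $W=M$ where
$q=0$. Then $\log\eta\le W\le M$ and $\sum_\theta q\,e^W\le1$. Since
$\log(q'/q)\le-\log q$, a large enough $M$ gives
$\E_\theta W\ge\kappa(q)+\log(1-\eta)-\eta$ for all $\theta$. Let
$a=\kappa(q)+\log(1-\eta)-2\eta$ and $A=\{\sum_{i\le N}W(\theta_i,x_i)\ge Na\}$. By
Chebyshev's inequality, $P_\theta(A^\theta)\to1$ uniformly. By Markov's inequality,
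$q^{\otimes N}(A_x\mid x)\le e^{-Na}$. Letting $\eta\to0$ bounds the lower limit by
$\kappa(q)$ from below.

Conversely, let $|\nu|=1$ and $\EKL(\nu,q)<\infty$. Every event in the definition of $b_N$
has probability at least $1-\varepsilon$ under $J_\nu^{\otimes N}$. By Stein's lemma in
hypothesis testing, its probability under $(m_\nu q)^{\otimes N}$ is at least
$\exp\{-N\EKL(\nu,q)-o(N)\}$, uniformly over such events. The same bound therefore holds
for $b_N$. Take the infimum over $\nu$.
\end{proof}

\section{Other losses and nuisance parameters}\label{sec.general}

The iteration in Proposition~\ref{prop.proper} uses a special feature of the logarithmic
score: adding prior mass at one point can only lower the score at the others. This fails
for estimation, for prediction and for marginal inference. Proper priors still achieve
the optimal gain up to $\varepsilon$.

In this section $\Theta$ is an arbitrary set, and each $P_\theta$ has a density with
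respect to a $\sigma$-finite $\mu$. The action space is compact metric, and the loss
$L(\theta,\cdot)$ is lower semicontinuous with values in $[0,\infty]$. Squared error is
covered by adding a point at infinity. A randomized rule $\delta$ has risk
$R(\theta,\delta)$. For a finite measure $\nu$ with countable support, write
$R(\nu,\delta)=\sum_\theta\nu(\theta)R(\theta,\delta)$ and
$R(\nu)=\inf_\delta R(\nu,\delta)$. The analogue of the EKL gap is
\[
\kappa_L(\delta_0)=\inf\{R(\nu,\delta_0)-R(\nu):\ \nu\text{ a finitely supported probability}\}\ge0 .
\]
Averaging over $\nu$ shows that no rule improves on $\delta_0$ at every $\theta$ by a
constant larger than $\kappa_L(\delta_0)$.

\begin{thm}\label{thm.general}
In this setting, let $\delta_0$ have bounded risk and let $\varepsilon>0$. There are a
proper prior with countable support and finite Bayes risk, and a Bayes rule $\delta$ for
it, such that
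\[
R(\theta,\delta)\le R(\theta,\delta_0)-\kappa_L(\delta_0)+\varepsilon
\qquad\text{for every }\theta\in\Theta .
\]
If the risk of $\delta_0$ is only assumed finite, the same holds with
$(1+\varepsilon)R(\theta,\delta_0)+\varepsilon$ on the right.
\end{thm}

We use two classical facts \citep{lecam1955,strasser1985}. First, the randomized rules
form a convex set that is compact in the weak topology, and each $R(\theta,\cdot)$ is
affine and lower semicontinuous. The second is the minimax theorem. Consider a family of
affine upper semicontinuous functions from a compact convex set to $[-\infty,\infty)$. If
every finite convex combination has a nonnegative maximum, then all the functions are
nonnegative at some common point.

\begin{proof}
Put $g_\delta(\theta)=R(\theta,\delta_0)-\kappa_L(\delta_0)+\varepsilon-R(\theta,\delta)$.
For finitely supported $\nu\ge0$ let
$F(\nu)=\sup_\delta\sum_\theta\nu(\theta)g_\delta(\theta)$. By the definition of
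$\kappa_L$,
\begin{equation}\label{eq.coercive}
\varepsilon|\nu|\le F(\nu)<\infty .
\end{equation}
Start from a point mass $\nu_1$. Given $\nu_j$, let $c_j$ be the infimum of $F$ over
finitely supported $\nu\ge\nu_j$, and choose such a measure $\nu_{j+1}$ with
$F(\nu_{j+1})\le c_j+2^{-j}$. Then
\[
c_j\le c_{j+1}\le F(\nu_{j+1})\le c_j+2^{-j}.
\]
Hence $F(\nu_j)$ is bounded and $e_j=F(\nu_j)-c_j\to0$. By \eqref{eq.coercive},
$\nu_\infty=\lim\nu_j$ is a nonzero finite measure with countable support. Its Bayes risk
is finite because $\delta_0$ has bounded risk.

Fix $j$. Apply the minimax theorem to the functions $\delta\mapsto g_\delta(\theta)$,
$\theta\in\Theta$, together with
$\delta\mapsto\sum_\theta\nu_j(\theta)g_\delta(\theta)-c_j$. A combination with weights
$h(\theta)$ on the former and $u>0$ on the latter has maximum
$u\{F(\nu_j+h/u)-c_j\}\ge0$. If $u=0$, the maximum is $F(h)\ge0$. So there is a rule
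$\delta_j$ with $g_{\delta_j}\ge0$ everywhere and
$\sum_\theta\nu_j(\theta)g_{\delta_j}(\theta)\ge c_j$. The last inequality says that
$R(\nu_j,\delta_j)\le R(\nu_j)+e_j$. As the loss is nonnegative, for $i\le j$ we get
\[
R(\nu_i,\delta_j)\le R(\nu_j,\delta_j)\le R(\nu_j)+e_j\le R(\nu_\infty)+e_j .
\]
Let $\delta$ be a cluster point of $(\delta_j)$. By semicontinuity, $g_\delta\ge0$
everywhere and $R(\nu_i,\delta)\le R(\nu_\infty)$ for each $i$. Monotone convergence gives
$R(\nu_\infty,\delta)\le R(\nu_\infty)$, so $\delta$ is Bayes for
$\nu_\infty/|\nu_\infty|$.

For the last assertion, apply this result to the loss
$L(\theta,\cdot)/\{1+R(\theta,\delta_0)\}$. The rule obtained is Bayes for the original loss
under the proper prior proportional to $\nu_\infty(\theta)/\{1+R(\theta,\delta_0)\}$.
\end{proof}

The next example shows that $\varepsilon$ cannot be removed, even with improper priors. In
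particular, Theorem~\ref{thm.main} does not extend to marginal inference.

\begin{example}
Let $\Theta=\{0,1,2,\dots\}$ and $X\in\{0,1\}$, with $P_0(X=1)=1/4$ and
$P_\theta(X=1)=3/4+1/(8\theta)$ for $\theta\ge1$. We report a probability for
$\{\theta\ge1\}$ under logarithmic loss. Let $\delta_0$ report $3/4$ if $X=1$ and $1/4$ if
$X=0$. It is the unique Bayes rule for equal weights on the Bernoulli laws with parameters
$1/4$ and $3/4$. Letting $\theta\to\infty$, we see that any rule at least as good as
$\delta_0$ on $\Theta$ equals $\delta_0$.

Since the sample space is finite, every prior with proper posteriors is finite. If it
charges both hypotheses, the ratio of its posterior odds at $X=1$ and at $X=0$ is
$3u/(1-u)$ for some $u>3/4$. This exceeds $9$, which is the ratio for $\delta_0$. If it
charges only one hypothesis, its Bayes rule reports $0$ or $1$. Hence no proper or formal
Bayes rule is as good as $\delta_0$.
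\end{example}

\section{Two classical cases}\label{sec.examples}

\subsection{The Flatland paradox}

Here $\Theta$ is the free group on two generators, $\ell(\theta)$ is the length of the
reduced word $\theta$, and $X$ is uniform on the four neighbours of $\theta$. The flat prior
gives the posterior $q$ that is uniform on the neighbours of $x$. The event
$\{\ell(x)<\ell(\theta)\}$ satisfies \eqref{eq.si} with $\alpha=1/4$ and $\beta=3/4$. Hence
$\kappa(q)\ge\frac12\log3$ by \eqref{eq.binary}.

Consider $\pi(\theta)=3^{-\ell(\theta)}$, which gives mass $4/3$ to each positive length. If
$\ell(x)\ge1$, its posterior puts $3/4$ on the shorter neighbour of $x$ and $1/12$ on each
longer one. If $\ell(x)=0$, it is uniform on the four neighbours. Therefore
\[
G(\pi,q)(\theta)=
\begin{cases}
\log3&\text{if }\ell(\theta)=0,\\
\frac34\log3&\text{if }\ell(\theta)=1,\\
\frac12\log3&\text{if }\ell(\theta)\ge2 .
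\end{cases}
\]
For $n\ge2$, the restriction $\nu_n$ of $\pi$ to $\{\ell\le n\}$ has mass $1+4n/3$. On the
support of its marginal, its posterior differs from that of $\pi$ only when
$\ell(x)\in\{n,n+1\}$, and $D(\nu_n,\pi)=2\log(4/3)$. So $\pi$ is permissible, and
\eqref{eq.chain} gives $\EKL(\nu_n,q)\to\frac12\log3$. Thus
\[
\kappa(q)=\tfrac12\log3 ,
\]
the prior $\pi$ attains the optimal gain, and \eqref{eq.binary} is sharp. By
Corollary~\ref{cor.rate}, $b_N=3^{-N/2+o(N)}$.

\subsection{The Jeffreys prior for a covariance matrix}

Let $S$ be a $d\times d$ Wishart matrix with $n\ge d\ge2$ degrees of freedom and scale matrix
$\Sigma$. Let $q$ be the posterior of the Jeffreys prior. With $\psi$ the digamma function,
put
\[
\gamma_{n,d}=\frac12\sum_{i=1}^d(d+1-2i)\,\psi\Big(\frac{n-i+1}2\Big)>0 .
\]
In the spirit of \citet{js1961}, the right Haar prior of the triangular group gains exactly
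$\gamma_{n,d}$ over $q$ (Appendix~\ref{app.wishart}). That prior depends on the choice and
order of the coordinates. Our construction removes this dependence without reducing the
gain.

\begin{cor}\label{cor.wishart}
There is a positive continuous prior for $\Sigma$, invariant under orthogonal conjugation
and permissible along compact sets, whose posterior is admissible and gains at least
$\gamma_{n,d}$ over the Jeffreys posterior at every $\Sigma$.
\end{cor}

\begin{proof}
Lemma~\ref{lem.chain} gives $\kappa(q)\ge\gamma_{n,d}$. In the natural parameter
$\Sigma^{-1}$, the expected score of $q$ is a constant plus $\frac{d+1}2\log\det\Sigma$, so
Theorem~\ref{thm.regular}(b) applies. Start its proof from an orthogonally invariant $\nu_0$.
Then $r$, the iterates in Proposition~\ref{prop.proper} and the limit
$\lim\nu_n/\nu_n(\theta_1)$ are invariant. So is the continuous version of that limit.
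\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem.closed}}\label{app.closed}

Take everywhere positive versions of the $\nu_n$. Write $\theta\sim\theta'$ if
$\nu_n(\theta)/\nu_n(\theta')$ converges in $(0,\infty)$. This is an equivalence relation
with measurable classes. Let $\Theta_x$ be the set of $\theta$ such that
$\nu_n(\theta\mid x)\to q^*(\theta\mid x)\in(0,\infty)$. Call $x$ good if all
$m_{\nu_n}(x)$ are finite, $\Theta_x$ coincides with $\{p(x\mid\cdot)>0\}$ up to a null set,
and $q^*(\cdot\mid x)$ vanishes almost everywhere outside $\Theta_x$. Almost every $x$ is
good. For good $x$, the set $\Theta_x$ has positive measure and lies in a single class.

By Fubini's theorem, almost every $\theta$ belongs to $\Theta_x$ for $P_\theta$-almost every
$x$, and hence for some good $x$. So the classes of positive measure cover almost all of
$\Theta$. As $\lambda$ is $\sigma$-finite, there are at most countably many of them, say
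$C_1,C_2,\dots$ If $p>0$ there is only one.

Choose $\theta_i\in C_i$, and put $\pi^*=\lim\nu_n/\nu_n(\theta_i)$ on $C_i$. If $x$ is good
and $\Theta_x\subset C_i$, then $\nu_n(\theta_i)/m_{\nu_n}(x)$ has a limit
$c(x)\in(0,\infty)$, and $q^*(\theta\mid x)=c(x)p(x\mid\theta)\pi^*(\theta)$ for almost every
$\theta$. Integrating over $\theta$ gives $m_{\pi^*}(x)=1/c(x)<\infty$. \qed

\subsection{Proof of Theorem \ref{thm.regular}: continuity}\label{app.cont}

In case (a), every function is continuous and the only null set is empty. Assume (b). We
use the following fact: if $\phi(X)$ is $P_\theta$-integrable for almost every $\theta$, then
it is so for every $\theta$, and $\E_\theta\phi(X)$ is continuous. Indeed, each point of
$\Theta$ is interior to a small simplex whose vertices $\theta_i$ are points of
integrability. On this simplex $e^{\theta\cdot t}\le\sum_ie^{\theta_i\cdot t}$, and dominated
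convergence applies. Also $t(X)$ is integrable because $\Theta$ is open, so
$\E_\theta\log p(X\mid\theta)$ is continuous.

Let $\nu_0$ be a positive continuous finite prior. Then $\log m_{\nu_0}(X)$ is
$P_\theta$-integrable. It is bounded above by
$\log p(X\mid\theta)+m_{\nu_0}(X)/p(X\mid\theta)$, and Jensen's inequality on a closed ball
in $\Theta$ bounds it below by an affine function of $t(X)$. Hence
\[
r(\theta)=G(\nu_0,q)(\theta)=\log\nu_0(\theta)+\E_\theta\log p(X\mid\theta)
-\E_\theta\log m_{\nu_0}(X)-s(\theta)
\]
is finite and continuous, and $q$ has finite regret. Replacing $\nu_0$ by $\nu_0/(1+|r|)$, we
may assume that $\nu_0$ is continuous and $D(\nu_0,q)<\infty$.

We now use the notation of Proposition~\ref{prop.limit}, along the chosen subsequence. By
\eqref{eq.V}, $\int w_n\,dJ\to\int w^*dJ$. The positive parts converge in $L^1(J)$ by uniform
integrability, so the negative parts converge in $L^1(J)$ by Scheff\'e's lemma. Passing to a
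further subsequence, we may assume that $G(\nu_n,q)\to G(\pi^*,q)$ almost everywhere. Since
$\nu_n(\theta_1)\ge\nu_0(\theta_1)$, we may also assume that
$1/\nu_n(\theta_1)\to c\in[0,\infty)$.

Then $\pi^*=\lim\nu_n/\nu_n(\theta_1)\ge c\nu_0$. At almost every $\theta$ where
$G(\pi^*,q)>\kappa(q)$, we have $G(\nu_n,q)>k_n$ for large $n$. There $\nu_n=\nu_0$ by
Proposition~\ref{prop.proper}, and so $\pi^*=c\nu_0$.

Since $w^*$ is integrable, $\log m_{\pi^*}(X)$ is $P_\theta$-integrable for almost every
$\theta$. Therefore
\[
b(\theta)=s(\theta)-\E_\theta\log p(X\mid\theta)+\E_\theta\log m_{\pi^*}(X)
\]
is finite and continuous, and $G(\pi^*,q)=\log\pi^*-b$. The preceding paragraph and the bound
$G(\pi^*,q)\ge\kappa(q)$ give
\[
\pi^*=\max\{c\nu_0,\ e^{\kappa(q)+b}\}\quad\text{almost everywhere.}
\]
Take the right side as the version of $\pi^*$. It is positive and continuous, it has the same
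marginal, and its gain is at least $\kappa(q)$ at every $\theta$. \qed

\subsection{Proof of Theorem \ref{thm.regular}: compact truncations}\label{app.trunc}

Put $\Psi(u)=-u\log u$ and write $\pi$ for $\pi^*$. If $0<\pi(A)<\infty$, Bayes' formula gives
\begin{equation}\label{eq.set}
D(\mathbf 1_A\pi,\pi)=\int\Psi\big(\pi(A\mid x)\big)\,m_\pi(x)\,d\mu .
\end{equation}
The following inequality lets us pass from a prior to one of its level sets.

\begin{lemma}\label{lem.level}
Let $Z\ge0$ be a random variable with $\E Z=1$ and $H=\E(Z\log Z)$. For $0<\eta\le1$,
\[
\int_0^\infty\Psi\big(\mathbb P(Z>t)\big)\,dt\le
\omega_\eta(H):=(1-\log\eta)\sqrt{H/2}+2H+\eta .
\]
\end{lemma}

\begin{proof}
Let $u(t)=\mathbb P(Z>t)$. Pinsker's inequality gives $\E(1-Z)_+=\E(Z-1)_+\le\sqrt{H/2}$. As
$\Psi(u)\le1-u$, the integral over $(0,1)$ is at most $\sqrt{H/2}$. For $t>1$, use
$\Psi(u)\le-u\log a+a$ with $a=\eta/t^2$. The integral over $(1,\infty)$ is then at most
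\[
-\log\eta\ \E(Z-1)_++2\,\E\big[(Z\log Z-Z+1)\mathbf 1_{\{Z>1\}}\big]+\eta .
\]
The function $z\log z-z+1$ is nonnegative, so the last expectation is at most $H$.
\end{proof}

Fix $\varepsilon>0$ and a compact set $C$ of positive measure. It suffices to find a compact
$K\supset C$ with $\EKL(\mathbf 1_K\pi,\pi)\le2\varepsilon$. We then obtain $K_n$ inductively,
by taking $\varepsilon=1/n$ and letting $C$ be the union of $K_{n-1}$ and the $n$th set of a
fixed compact exhaustion.

Let $\xi_j$ be given by Proposition~\ref{prop.monotone}, with the continuous $\nu_0$ used to
construct $\pi$. The ratio $\nu_0/\pi$ is bounded away from zero on $C$. So for large $j$ the
function $f=\xi_j/\pi$ has a Borel version with values in $(0,1]$ that equals $1$ on $C$.
Choose $\eta<\min(\varepsilon,1)$, and then $j$ so large that also
$\omega_\eta(\EKL(\xi_j,\pi))\le\varepsilon$.

For $0<t<1$, the set $A_t=\{f>t\}$ contains $C$ and has finite mass. For each $x$, apply
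Lemma~\ref{lem.level} under $\pi(\cdot\mid x)$ to $Z=f\,m_\pi(x)/m_{\xi_j}(x)$. This is the
density of $\xi_j(\cdot\mid x)$ with respect to $\pi(\cdot\mid x)$. After rescaling $t$, we
obtain
\[
m_\pi(x)\int_0^1\Psi\big(\pi(A_t\mid x)\big)\,dt\le
m_{\xi_j}(x)\ \omega_\eta\big(\KL(\xi_j(\cdot\mid x)\,\|\,\pi(\cdot\mid x))\big).
\]
Integrate over $x$. By \eqref{eq.set} and the concavity of $\omega_\eta$,
\[
\int_0^1D(\mathbf 1_{A_t}\pi,\pi)\,dt\le\varepsilon|\xi_j|=\varepsilon\int_0^1\pi(A_t)\,dt .
\]
Hence some $A=A_t$ satisfies $\EKL(\mathbf 1_A\pi,\pi)\le\varepsilon$.

By inner regularity, choose increasing compact sets $C\subset B_i\subset A$ with
$\pi(A\setminus B_i)\to0$. Then $\pi(B_i\mid x)\uparrow\pi(A\mid x)$. Since $\Psi(u)+u$
increases on $[0,1]$, we have $\Psi(\pi(B_i\mid x))\le\Psi(\pi(A\mid x))+\pi(A\mid x)$, and the
right side is integrable against $m_\pi$. Dominated convergence in \eqref{eq.set} gives
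$\EKL(\mathbf 1_{B_i}\pi,\pi)\to\EKL(\mathbf 1_A\pi,\pi)$. Take $K=B_i$ with $i$ large. \qed

\subsection{The constant $\gamma_{n,d}$}\label{app.wishart}

Write $\Sigma=BB^\top$ and $S=UU^\top$, with $B$ and $U$ lower triangular with positive
diagonals, and put $Y=B^{-1}U$. The Jeffreys prior is the left Haar measure
$\prod_iB_{ii}^{-i}\,dB$, and the right Haar measure is $\prod_iB_{ii}^{-(d-i+1)}\,dB$. For
fixed $U$, the map $B\mapsto Y$ exchanges these two measures up to constants, and the
likelihood is proportional to $\prod_iY_{ii}^n\exp(-\frac12\operatorname{tr}YY^\top)$.

Under either posterior, the entries of $Y$ are therefore independent, and those below the
diagonal are standard normal. The Jeffreys prior gives $Y_{ii}^2\sim\chi^2_{n-d+i}$. The right
Haar prior gives $Y_{ii}^2\sim\chi^2_{n-i+1}$, so that $Y$ has its sampling distribution, by
Bartlett's decomposition. The gain is thus
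\[
\sum_{i=1}^d\KL\big(\chi^2_{n-i+1}\,\|\,\chi^2_{n-d+i}\big)
=\sum_{i=1}^d\Big\{\frac{d+1-2i}2\,\psi\Big(\frac{n-i+1}2\Big)
+\log\frac{\Gamma((n-d+i)/2)}{\Gamma((n-i+1)/2)}\Big\}.
\]
The logarithms cancel under $i\mapsto d+1-i$, leaving $\gamma_{n,d}$. The sum is positive for
$d\ge2$, since the first divergence is.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.19966(2026)]{alpha2026}
\emph{Bayes prior selection by alpha divergence} (2026). Preprint, arXiv:2612.19966.

\bibitem[Berger et~al.(2009)]{bbs2009}
Berger, J.~O., Bernardo, J.~M. and Sun, D. (2009). The formal definition of reference priors.
\emph{Ann. Statist.} 37, 905--938.

\bibitem[Berger and Srinivasan(1978)]{bs1978}
Berger, J.~O. and Srinivasan, C. (1978). Generalized Bayes estimators in multivariate
problems. \emph{Ann. Statist.} 6, 783--801.

\bibitem[Bernardo(1979)]{bernardo1979}
Bernardo, J.~M. (1979). Expected information as expected utility. \emph{Ann. Statist.} 7,
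686--690.

\bibitem[Blahut(1972)]{blahut1972}
Blahut, R.~E. (1972). Computation of channel capacity and rate-distortion functions.
\emph{IEEE Trans. Inform. Theory} 18, 460--473.

\bibitem[Blyth(1951)]{blyth1951}
Blyth, C.~R. (1951). On minimax statistical decision procedures and their admissibility.
\emph{Ann. Math. Statist.} 22, 22--42.

\bibitem[Brown(1971)]{brown1971}
Brown, L.~D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value
problems. \emph{Ann. Math. Statist.} 42, 855--903.

\bibitem[Brown et~al.(2008)]{bgx2008}
Brown, L.~D., George, E.~I. and Xu, X. (2008). Admissible predictive density estimation.
\emph{Ann. Statist.} 36, 1156--1170.

\bibitem[Csisz\'ar(1975)]{csiszar1975}
Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization
problems. \emph{Ann. Probab.} 3, 146--158.

\bibitem[Druilhet and Saint Loubert Bi\'e(2026)]{ds2026}
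Druilhet, P. and Saint Loubert Bi\'e, E. (2026). Inconsistency between Frequentist and Bayesian
inference, approximation of improper priors and permissible priors. arXiv:2610.26422.

\bibitem[Duanmu and Roy(2021)]{dr2021}
Duanmu, H. and Roy, D.~M. (2021). On extended admissible procedures and their nonstandard Bayes
risk. \emph{Ann. Statist.} 49, 2053--2078.

\bibitem[Eaton(1992)]{eaton1992}
Eaton, M.~L. (1992). A statistical diptych: admissible inferences---recurrence of symmetric
Markov chains. \emph{Ann. Statist.} 20, 1147--1179.

\bibitem[Eaton and Sudderth(1993)]{es1993}
Eaton, M.~L. and Sudderth, W.~D. (1993). Prediction in a multivariate normal setting: coherence
and incoherence. \emph{Sankhy\=a A} 55, 481--493.

\bibitem[Ekeland(1974)]{ekeland1974}
Ekeland, I. (1974). On the variational principle. \emph{J. Math. Anal. Appl.} 47, 324--353.

\bibitem[Hartigan(2010)]{hartigan2010}
Hartigan, J.~A. (2010). Asymptotic admissibility of priors and elliptic differential equations.
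arXiv:1003.1170.

\bibitem[Heath and Sudderth(1978)]{hs1978}
Heath, D. and Sudderth, W. (1978). On finitely additive priors, coherence, and extended
admissibility. \emph{Ann. Statist.} 6, 333--345.

\bibitem[Heath and Sudderth(1989)]{hs1989}
Heath, D. and Sudderth, W. (1989). Coherent inference from improper priors and from finitely
additive priors. \emph{Ann. Statist.} 17, 907--919.

\bibitem[Hodges and Lehmann(1952)]{hl1952}
Hodges, J.~L. and Lehmann, E.~L. (1952). The use of previous experience in reaching statistical
decisions. \emph{Ann. Math. Statist.} 23, 396--407.

\bibitem[James and Stein(1961)]{js1961}
James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley
Symp. Math. Statist. Probab.} 1, 361--379.

\bibitem[Komaki(2011)]{komaki2011}
Komaki, F. (2011). Bayesian predictive densities based on latent information priors.
\emph{J. Statist. Plann. Inference} 141, 3705--3715.

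\bibitem[Le~Cam(1955)]{lecam1955}
Le~Cam, L. (1955). An extension of Wald's theory of statistical decision functions.
\emph{Ann. Math. Statist.} 26, 69--81.

\bibitem[Phelps(1964)]{phelps1964}
Phelps, R.~R. (1964). Weak$^*$ support points of convex sets in $E^*$. \emph{Israel J. Math.} 2,
177--182.

\bibitem[R\"uschendorf and Thomsen(1993)]{rt1993}
R\"uschendorf, L. and Thomsen, W. (1993). Note on the Schr\"odinger equation and
$I$-projections. \emph{Statist. Probab. Lett.} 17, 369--375.

\bibitem[Sacks(1963)]{sacks1963}
Sacks, J. (1963). Generalized Bayes solutions in estimation problems. \emph{Ann. Math. Statist.}
34, 751--768.

\bibitem[Stein(1955)]{stein1955}
Stein, C. (1955). A necessary and sufficient condition for admissibility.
\emph{Ann. Math. Statist.} 26, 518--522.

\bibitem[Stone(1976)]{stone1976}
Stone, M. (1976). Strong inconsistency from uniform priors. \emph{J. Amer. Statist. Assoc.} 71,
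114--116.

\bibitem[Strasser(1985)]{strasser1985}
Strasser, H. (1985). \emph{Mathematical Theory of Statistics}. de Gruyter, Berlin.

\bibitem[Tops{\o}e(1979)]{topsoe1979}
Tops{\o}e, F. (1979). Information-theoretical optimization techniques. \emph{Kybernetika} 15,
8--27.

\bibitem[Wald(1950)]{wald1950}
Wald, A. (1950). \emph{Statistical Decision Functions}. Wiley, New York.

\bibitem[Wallstrom(2007)]{wallstrom2007}
Wallstrom, T.~C. (2007). The marginalization paradox and the formal Bayes' law. arXiv:0708.1350.

\end{thebibliography}
\end{document}
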